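\documentclass[aps,pre,onecolumn,amsmath,amssymb]{revtex4}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\hor}{\mathsf{e}}

\begin{document}

\title{\bf Sharp Bound on the Milne Length of Integrate-and-fire Neurons
with Multiple Synaptic Time Constants}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We bound the first-order threshold shift, or Milne length, of a leaky
integrate-and-fire neuron driven by any finite number of fast, independent
Ornstein-Uhlenbeck currents. In units of the noise amplitude and of the
membrane time constant, let $m$ be the intensity-weighted mean of the square
roots of the synaptic time constants. The shift is at most $|\zeta(1/2)|\,m$,
with equality only when all time constants coincide, and it is at least
$0.915\,m$.
\end{abstract}

\maketitle

\section{Introduction}

A cortical neuron is driven through several receptor types at once, and each
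of them filters its share of the input noise on its own time scale. Mean-field
theories of networks require the firing rate in response to such a mixture. It
is therefore useful to know how much the rate can depend on the way the noise
is divided among the receptors.

For a single fast current the answer is classical. Filtering shifts the
threshold by $\alpha\sigma\sqrt{\tau_s/\tau_m}$, where $\sigma$ is the noise
amplitude, $\tau_s$ and $\tau_m$ are the synaptic and membrane time constants,
and $\alpha=-\zeta(1/2)=1.4603\dots$ \cite{DHL87,HDL89,BS98,FB02,SDH14}.
Andrieux and Monnai \cite{AM09} included a finite refractory period and
considered several currents. For two currents they replaced $\alpha$ by a
numerically determined Milne length $\lambda\approx1.4$, and concluded that it
does not depend on the ratio of the time constants. Other treatments use the
weighted harmonic mean as an effective time constant \cite{FB02,RBW04}, expand
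in a weak colored component added to white noise \cite{MRRP02}, or let only one
input fluctuate \cite{OBSB20}. We know of no proved bounds for mixtures in this
literature.

Here we show that the single-current solution is extremal. Among all finite
mixtures of independent exponentially correlated Gaussian currents with a given
weighted mean of $\sqrt{\tau_s}$, it has the largest Milne length. When the
refractory period is zero, or long compared with the synaptic time constants,
this is a sharp lower bound on the firing rate at first order. We also prove
that no mixture reduces the Milne length by more than $38\%$, and we give a
spectral integral $\Lambda$ such that $0.868\Lambda\le\lambda\le\Lambda$. In
particular, the independence stated in Ref.~\cite{AM09} does not hold.

We do not solve the multi-dimensional boundary layer. Instead we express
$\lambda$ through the expected maximum of a Gaussian process, and bound this
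maximum by evaluating the process at the time where a reference process peaks.
Bisewski used this device for fractional Brownian motion, with a Brownian
reference \cite{B23}. A Brownian reference does not give the sharp constant
here, so we take the integrated Ornstein-Uhlenbeck process. The main step is an
exact formula for the frequency with which its global maximum is nearly
attained twice. It rests on the excursion method of Sinai and Isozaki
\cite{S92,I96,BBT23}. Near-maximizers of general Gaussian processes are studied
in Ref.~\cite{O26}.

\section{IF neurons with several synapses}

We measure time in units of $\tau_m$ and voltage in units of
$\sigma=(\sum_j\sigma_j^2)^{1/2}$. Input $j=1,\dots,n$ carries the fraction
$w_j=\sigma_j^2/\sigma^2>0$ of the noise intensity and has time constant
$\epsilon^2\tau_j$, with $\tau_j>0$. Below threshold,
\begin{equation}
dv=\Big(\mu-v+\frac{J(z)}{\epsilon}\Big)dt,\qquad
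dz_j=-\frac{z_j}{\epsilon^2\tau_j}\,dt+\frac1\epsilon\sqrt{\frac2{\tau_j}}\,dW_j,
\qquad J=\sum_j\sqrt{\frac{w_j}{\tau_j}}\,z_j ,
\end{equation}
where the $W_j$ are independent Wiener processes. The neuron starts at $\eta$
and fires at $\theta>\eta$. It restarts from $\eta$ after a refractory period
$\epsilon^2r$. The currents are initially stationary and are never reset. As
$\epsilon\to0$ all parameters are fixed, except that $r\ge0$ may depend on
$\epsilon$. Constants $C$ may depend on the fixed parameters.

In the fast time $t/\epsilon^2$ the currents have the generator
$\hat L=\sum_j\tau_j^{-1}(\partial_j^2-z_j\partial_j)$. In this time we define
\begin{equation}
X_t=\int_0^tJ(z_s)\,ds,\qquad g_j=\sqrt{w_j\tau_j}\,z_j,\qquad g=\sum_jg_j .
\end{equation}
Since $\hat Lg=-J$, the process $Y=X+g$ is a Brownian motion with increments of
variance $2t$. Let $T_x$ be the time at which $X$ first reaches $x>0$. We show
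below that the law of $z(T_x)$ has a limit $\nu$ as $x\to\infty$, and that the
threshold is shifted by $\epsilon\lambda$, where
\begin{equation}
\lambda=\sum_j\lambda_j,\qquad \lambda_j=\int g_j\,d\nu .
\end{equation}
Multiplying all the $\tau_j$ by $c$ multiplies $\lambda$ by $\sqrt c$. If they
all equal $\tau$ the inputs merge into one, and $\lambda=\alpha\sqrt\tau$ by
the result of Hagan, Doering and Levermore \cite{HDL89}. This value is all that
we take from boundary layer theory.

We introduce the normalized spectrum and two associated lengths,
\begin{equation}
S(\omega)=\sum_j\frac{w_j}{1+\omega^2\tau_j^2},\qquad
m=\sum_jw_j\sqrt{\tau_j}=\frac{\sqrt2}{\pi}\int_0^\infty\frac{1-S}{\omega^{3/2}}\,d\omega,
\qquad
\Lambda=\frac{2\sqrt2}{\pi}\int_0^\infty\frac{1-\sqrt S}{\omega^{3/2}}\,d\omega .
\label{defs}
\end{equation}
We shall prove that, for all $n$, $w_j$ and $\tau_j$,
\begin{gather}
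\lambda\le\alpha m,\quad\text{with equality if and only if }\tau_1=\dots=\tau_n,
\label{main}\\
\lambda\ge\sqrt{\pi/8}\;\alpha m>0.915\,m,
\label{lower}\\
0.868\,\Lambda<2^{-3/4}\alpha\Lambda\le\lambda\le\Lambda .
\label{spectral}
\end{gather}

\section{Stationary firing rate}

We first justify the role of $\lambda$ in the firing rate, and then express it
as an expected maximum.

{\it Currents at a distant level.}
Let $\Omega=\exp(g+|z|^2/4)$ and $\hat L_0=\hat L+J\partial_x$. The ratio
$\hat L\Omega/\Omega$ equals $-\sum_jz_j^2/4\tau_j+O(1+|z|)$, and
$\hat L_0e^{x+g}=e^{x+g}$. Hence, for $C_1$ large enough,
\begin{equation}
\hat L\Omega\le C-\Omega,\qquad
\hat L_0U\le-\tfrac12|U|\quad\text{with}\quad U=e^x(\Omega-C_1e^g).
\label{lyap}
\end{equation}
The function $U$ is bounded below on $x\le0$, and $U\ge\Omega/2-C$ at $x=0$.
Optional stopping gives
\begin{equation}
\E\,\Omega(z(T_x))\le C+2e^{-x}\Omega(z_0).
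\label{tight}
\end{equation}

As $t\to\infty$ the Gaussian vector $(Y_t/\sqrt t,z_t)$ converges in total
variation to a nondegenerate law that does not depend on $z_0$. For fixed $t$,
we also have $\Prob(T_x\le t)\to0$ as $x\to\infty$. The laws of $z(T_x)$ issued
from two initial values thus merge in total variation, uniformly on bounded
sets of initial values. For $x'>x$, the law of $z(T_{x'})$ is a mixture of laws
of $z(T_x)$ with initial value $z(T_{x'-x})$, which is tight by
Eq.~\eqref{tight}. These laws therefore form a Cauchy family. This proves that
$\nu$ exists, and Eq.~\eqref{tight} gives $\E g_j(T_x)\to\lambda_j$.

Moreover $\lambda_j\ge0$. Indeed, with stationary currents,
$\E g_j(T_x)=-\tau_j^{-1}\int_0^\infty\E[g_j(s);T_x>s]\,ds$. The variable
$g_j(s)$ has a nonnegative covariance with every $X_t$. After Gaussian
regression on $g_j(s)$, the event $T_x>s$ is thus decreasing in $g_j(s)$, and
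the integrand is nonpositive.

{\it Mean first passage time.}
Let $T$ be the time from reset to threshold, in membrane units. Its mean is
finite because the free process $(v,z)$ is geometrically ergodic. The variable
$x=(v-\theta)/\epsilon$ has the additional drift $\epsilon(\mu-v)$ in fast
time. For small $\epsilon$, Eq.~\eqref{lyap} shows that the full generator
applied to $U$ is at most $\epsilon^2|xU|\le C\epsilon^2\Omega$. The expected
integral of $\Omega$ over the fast time up to firing is at most
$\Omega(z_0)+C\epsilon^{-2}\E T$. Consequently
\begin{equation}
\E\,\Omega(z_T)\le C\,[1+\E T+\epsilon^2\Omega(z_0)].
\label{omegaT}
\end{equation}

Next we use a perturbed test function \cite{PSV77}. The function
\begin{equation}
A(v)=e^{(v-\mu)^2/2}\int_{-\infty}^{v-\mu}e^{-y^2/2}\,dy
\end{equation}
is positive and increasing, and solves $A'+(\mu-v)A=1$. Set
$\Xi=\int_\eta^vA+\epsilon gA+\epsilon^2\chi_2+\epsilon^3\chi_3$, where
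\begin{equation}
\hat L\chi_2=(1-Jg)A',\qquad \hat L\chi_3=-(\mu-v)gA'-J\partial_v\chi_2 .
\end{equation}
Both right-hand sides have zero stationary mean, the second because it is odd
in $z$. We can thus take $\chi_2$ and $\chi_3$ polynomial in $z$, with $\chi_2$
even. Since $A^{(k)}=O(|v|^{-k-1})$ at $-\infty$, the generator of $(v,z)$
applied to $\Xi$ equals $1+O(\epsilon^2\Omega)$ uniformly on $v\le\theta$.
Dynkin's formula yields
\begin{equation}
\E T=\int_\eta^\theta A\,dv+\epsilon\,[A(\theta)\E g(z_T)-A(\eta)g(z_0)]
+O(\epsilon^2)\,[\E T+\Omega(z_0)+\E\,\Omega(z_T)].
\label{dynkin}
\end{equation}
Equations \eqref{omegaT} and \eqref{dynkin} give
$\E T+\E\,\Omega(z_T)\le C+C\epsilon\,\Omega(z_0)$. The refractory period adds
at most $C$ to $\E\,\Omega$. Hence $\E\,\Omega$ is bounded at all spikes and
resets, uniformly in $r$ and in small $\epsilon$.

The same bound holds at the first arrival at $\theta-\epsilon x$, with a
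constant independent of $x$ once $\epsilon$ is small. From that point on, the
rescaled path converges to that of $X$ as $\epsilon\to0$. The currents at the
crossing converge as well, since $X$ is almost surely not tangent to a given
level (Bulinskaya's lemma \cite{AW09}). Letting $x\to\infty$ we obtain
$\E g_j(z_T)\to\lambda_j$. The refractory period multiplies this mean by
$e^{-r/\tau_j}$. Thus, uniformly in $r$ and over all intervals after the first
spike,
\begin{equation}
\E T=\int_\eta^\theta A\,dv+\epsilon T_1+o(\epsilon),\qquad
T_1=\sum_j\lambda_jB(\tau_j),\qquad B(\tau)=A(\theta)-e^{-r/\tau}A(\eta).
\label{rate}
\end{equation}
The firing rate is $\Phi=1/(\epsilon^2r+\E T)$, with $\E T$ averaged over the
intervals. For $n=1$ this is the formula of Ref.~\cite{AM09}.

{\it Expected maximum.}
From now on the currents are stationary. Let $\hor$ be an independent
exponential time of rate $q=k^2$, and let $M=\max_{[0,\hor]}X$, so that
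$\E M=\int_0^\infty\E e^{-qT_x}dx$. The martingale $e^{kY_t-qt}$ gives
\begin{equation}
\E\,e^{-qT_x+kg(T_x)}=e^{-kx}\,\E e^{kg(z_0)}=e^{-kx}[1+O(q)].
\label{wald}
\end{equation}
Optional stopping is valid because $T_x$ is finite under the tilted measure.
Integrating over $x=y/k$,
\begin{equation}
\frac1k-\E M=\int_0^\infty\E\Big[e^{-qT_{y/k}}\,\frac{e^{kg(T_{y/k})}-1}{k}\Big]dy+O(k).
\end{equation}
By the Cauchy-Schwarz inequality and Eqs.~\eqref{tight} and \eqref{wald}, the
integrand is bounded by $Ce^{-y/2}$. To find its limit, apply the Markov
property at the level $y/k-x$. The remaining passage takes a time negligible
compared with $1/q$, and the mean of $g$ at its end is close to $\lambda$ when
$x$ is large. Since $\E e^{-qT_{y/k}}\to e^{-y}$, the limit is $\lambda e^{-y}$.
We conclude that
\begin{equation}
\lambda=\lim_{q\to0}\,\big(q^{-1/2}-\E M\big).
\label{max}
\end{equation}
For Brownian motion of variance $2t$ we have $\E M=q^{-1/2}$ exactly.

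\section{Single synaptic input}

In this section $n=1$ and $\tau_1=1$, so that $\dot X=z$. Let $t^*$ be the time
of the maximum on $[0,\hor]$, which is almost surely unique \cite{KP90}. We
need the mean at time $t^*$ of other Gaussian processes.

Restrict $X$ to the grid $2^{-N}\mathbb Z\cap[0,\hor]$. The distribution of the
lags between tied maxima is the measure
\begin{equation}
\rho_{N,q}=\sum_{s<t}
\frac{\Prob(t\le\hor,\ X_s=\max_{\rm grid}X\mid X_s=X_t)}
{\sqrt{2\pi\,\mathrm{Var}(X_t-X_s)}}\;\delta_{t-s},
\end{equation}
where $s,t\in2^{-N}\mathbb N_0$. Let $\xi$ be a continuous centered process
with stationary increments, jointly Gaussian with $X$ and independent of
$\hor$. Suppose that $\Cov(\xi_t-\xi_s,X_t-X_s)=\Theta(t-s)$ for $s<t$. Apply
Gaussian integration by parts to $\E[\xi_t\prod_{s\ne t}1(X_t>X_s)]$, sum over
$t$, and collect the two terms belonging to each pair. As $N\to\infty$ this
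gives
\begin{equation}
\E\,\xi_{t^*}=\lim_{N\to\infty}\int\Theta\,d\rho_{N,q}.
\label{ibp}
\end{equation}
The same identity holds when $X$ is a Brownian motion.

We now prove that, for every $u>0$, the upper and lower limits of
$\rho_{N,q}((u,\infty))$ as $N\to\infty$ both tend, as $q\to0$, to
\begin{equation}
\int_u^\infty K(t)\,dt,\qquad K(t)=\frac{1}{t\sqrt{4\pi t}\,(1-e^{-t})}.
\label{K}
\end{equation}

{\it (i) Ties and gaps.}
Let $G_u=M-\max_{[0,t^*-u]}X$, with $G_u=\infty$ if $t^*<u$. Fix $\delta>0$ and
a smooth function $0\le h\le1$ that equals $1$ on $(-\infty,-u-\delta]$ and $0$
on $[-u,\infty)$. The stationary process
$\xi_t=\frac12\int(h'-h''')(s-t)\,z_s\,ds$ satisfies $\Cov(\xi_t,z_s)=h'(s-t)$.
Hence $\Theta(t)=-h(-t)$.

Take an interval $I=[t_0,t_0+\delta')$ with $\delta'\le\delta$, and add
$\varepsilon h(\cdot-t_0)$ to $X$. This can only move $t^*$ out of $I$. By the
Cameron-Martin formula, it does so with probability
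$-\varepsilon\E[\xi_{t_0};t^*\in I]+o(\varepsilon)$, and this probability is at
most $C\varepsilon\Prob(\hor\ge t_0)$. On the event $t^*\in I$, the move
requires $G_u<\varepsilon$, and it is certain if $G_{u+2\delta}<\varepsilon$.
Sum over a partition into such intervals, let $\varepsilon\to0$, and then let
$\delta'\to0$. By Eq.~\eqref{ibp},
\begin{equation}
\limsup_{\varepsilon\to0}\frac{\Prob(G_{u+2\delta}<\varepsilon)}\varepsilon
\le\lim_{N\to\infty}\int h(-t)\,\rho_{N,q}(dt)
\le\liminf_{\varepsilon\to0}\frac{\Prob(G_u<\varepsilon)}\varepsilon .
\label{sandwich}
\end{equation}
These inequalities remain true if $\varepsilon^{-1}\Prob(G<\varepsilon)$ is
replaced by its average $\beta\,\E e^{-\beta G}$, with $\beta\to\infty$.

{\it (ii) The gap along the zeros of the current.}
Interior maxima of $X$ occur at zeros of $z$. Let $t_d$ be the first zero and
condition on $t_d<\hor$, an event whose probability tends to $1$ as $q\to0$.
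Define $t^\circ$ and $G^\circ_u$ as $t^*$ and $G_u$, but with all maxima taken
over the zeros of $z$. Let $\mathsf t_l$ and $\mathsf x_l$ be the time elapsed
and the displacement of $X$ since $t_d$, when the local time of $z$ at zero
reaches $l$. This pair is a L\'evy process, and $\mathsf x$ is symmetric and
not compound Poisson. Put
\begin{equation}
\Pi(dt,dx)=\int_0^\infty\frac{dl}l\,\Prob(\mathsf t_l\in dt,\mathsf x_l\in dx).
\end{equation}
We use the bivariate Wiener-Hopf factorization in the following form
(Ref.~\cite{I96}, and Sec.~4 and Appendix A of Ref.~\cite{BBT23}). The times
and heights of the records of $\mathsf x$ before $\hor$ form a killed bivariate
subordinator. It is independent of the path after $t^\circ$, and its Laplace
exponent $\varphi$ satisfies
\begin{equation}
\log\frac{\varphi(\gamma,\beta)}{\varphi(0,0)}
=\int_{x>0}(1-e^{-\gamma t-\beta x})\,e^{-qt}\,\Pi(dt,dx).
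\end{equation}

Read backward from its killing time, this subordinator has the same law. The
gap $G_u^\circ$ is the height of the reversed process when its time component
first exceeds $u$. The compensation formula gives
\begin{equation}
\int_0^\infty\gamma e^{-\gamma u}\,\E e^{-\beta G^\circ_u}\,du
=1-\frac{\varphi(0,\beta)}{\varphi(\gamma,\beta)}=1-\E e^{-\gamma\Sigma_\beta}.
\end{equation}
Here $\Sigma_\beta$ is the sum of the points of a Poisson process of intensity
$\Pi_\beta(dt)=e^{-qt}\int_{x>0}e^{-\beta x}\Pi(dt,dx)$. Thus
$\E e^{-\beta G_u^\circ}=\Prob(\Sigma_\beta>u)$ for almost every $u$, and both
sides are monotone in $u$.

{\it (iii) Closed paths.}
To compute $\Pi$, write
$\E e^{-\gamma\mathsf t_l+i\kappa\mathsf x_l}=e^{-l\Psi}$, and let $R(y,y')$ be
the resolvent density of $z$ with the weight $e^{-\gamma t+i\kappa X_t}$. With
local time normalized as an occupation density, $R(0,0)=1/\Psi$. Consider the
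paths of $z$ that go from $y$ to $y$ and visit zero. By the strong Markov
property and the resolvent equation, their weight integrated over $y$ is
\begin{equation}
\int\frac{R(y,0)}{R(0,0)}\,R(0,y)\,dy=-\partial_\gamma\log R(0,0)
=\frac{\partial_\gamma\Psi}{\Psi}
=\int e^{-\gamma t+i\kappa x}\,t\,\Pi(dt,dx).
\end{equation}
Hence $t\,\Pi(dt,dx)$ is the measure of the closed paths of duration $t$ and
area $x$ that visit zero.

Without the last constraint, the closed paths of duration $t$ have total mass
$\int p_t(y,y)\,dy=1/(1-e^{-t})$, where $p_t$ is the transition density of $z$.
After normalization they follow the periodic Ornstein-Uhlenbeck law. Under this
law the area $x$ is a centered Gaussian variable of variance $2t$, independent
of the nonconstant part $z-x/t$. That part takes both signs, so the probability
$\chi(t,x)$ of visiting zero given the area tends to $1$ as $x\to0$. We obtain
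\begin{equation}
\Pi(dt,dx)=K(t)\,e^{-x^2/4t}\,\chi(t,x)\,dt\,dx .
\end{equation}

It follows that the density of $\beta\Pi_\beta$ is at most $e^{-qt}K(t)$ and
converges to it. Also $\E\Sigma_\beta\to0$, by dominated convergence. The
points smaller than $\delta'$ contribute a variance at most
$C\sqrt{\delta'}/\beta$ to $\Sigma_\beta$. Two larger points occur with
probability $O(\beta^{-2})$. By Chebyshev's inequality, only configurations
with exactly one large point contribute at order $1/\beta$ as $\delta'\to0$.
Therefore
\begin{equation}
\lim_{\beta\to\infty}\beta\,\E e^{-\beta G^\circ_u}=\int_u^\infty e^{-qt}K(t)\,dt .
\label{gapcirc}
\end{equation}

{\it (iv) End effects.}
It remains to compare $G$ with $G^\circ$. Below, $o_q(1)$ denotes a quantity
that is independent of $\varepsilon$ and vanishes as $q\to0$. Note that
$\Prob(t^*<u)\to0$, and by time reversal $\Prob(t^*=\hor)\to0$.

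We have $G_u\le G_u^\circ$ when $t^*=t^\circ$. This happens if
$X_{t^\circ}>X_\hor$ and $X_{t_d}+H>0$, where $H$ is the height gained by the
reversed subordinator after its time component passes $u$. Given
$G_u^\circ<\varepsilon$, these two events keep the probabilities of
$X_{t^\circ}>X_\hor$ and $X_{t^\circ}>0$, by the independence in step (ii) and
the Markov property. Both probabilities tend to $1$. Thus
$\Prob(G_u<\varepsilon)\ge[1-o_q(1)]\,\Prob(G_u^\circ<\varepsilon)$.

Conversely, suppose that $G_u<\varepsilon$, and let $s$ maximize $X$ on
$[0,t^*-u]$. There are three cases.

If $s=0$, then $M<\varepsilon$ and $t^*\ge u$. Subtracting from $X$ the
increasing function $\varepsilon(1-e^{-t})/(1-e^{-u})$ then moves the maximum
into $[0,u)$, and it never moves a maximum out of that interval. Since
$1-e^{-t}=\Cov(z_0,X_t)$, the Cameron-Martin formula bounds the probability of
this case by
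$\varepsilon\,\E[|z_0|;t^*<u]/(1-e^{-u})+o(\varepsilon)
=\varepsilon\,o_q(1)+o(\varepsilon)$.

If $t^*=\hor$, we reverse time. The maximum is then at $0$, and adding the same
function moves it away from $0$. The same bound follows.

In the remaining case $t^*=t^\circ$ and $z_s\ge0$, so $X$ increases from $s$ up
to the next zero of $z$. Either $G^\circ_{u-\delta}<\varepsilon$, or $X$ varies
by less than $\varepsilon$ on a subinterval of $[0,\hor]$ of length $\delta$.
The latter forces two consecutive increments on the grid $(\delta/3)\mathbb Z$
to be smaller than $\varepsilon$ in modulus, which has probability
$O(\varepsilon^2)$.

Altogether
$\Prob(G_u<\varepsilon)\le\Prob(G^\circ_{u-\delta}<\varepsilon)
+\varepsilon\,o_q(1)+o(\varepsilon)$. We insert the two comparisons and
Eq.~\eqref{gapcirc} in Eq.~\eqref{sandwich}, let $q\to0$, and then let
$\delta\to0$. This proves Eq.~\eqref{K}.

In particular, let $\Theta$ be bounded and continuous, and suppose that near
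$t=0$ it is nonnegative and $O(t^2)$. Discarding the short lags, we find
\begin{equation}
\liminf_{q\to0}\,\liminf_{N\to\infty}\int\Theta\,d\rho_{N,q}
\ge\int_0^\infty\Theta(t)K(t)\,dt .
\label{fatou}
\end{equation}

\section{Multiple synaptic inputs}

We realize all the processes from one white noise. For a real, even, bounded
filter $a(\omega)$, let $X^a$ be the integral of the filtered noise. It depends
linearly on $a$, and
\begin{equation}
\Cov(X^a_t-X^a_s,X^{a'}_t-X^{a'}_s)=V_{aa'}(t-s),\qquad
V_f(t)=\frac4\pi\int_0^\infty f(\omega)\,\frac{1-\cos\omega t}{\omega^2}\,d\omega .
\end{equation}
Brownian motion corresponds to $a=1$, and the mixture to $a=\sqrt S$. Write
$M[a]$ for the maximum of $X^a$ on $[0,\hor]$. This maximum is at least the
value of $X^a$ at the time where a reference process $X^{a_0}$ peaks. Equation
\eqref{ibp} with $\xi=X^{a-a_0}$ therefore gives
\begin{equation}
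\E M[a]-\E M[a_0]\ge\lim_{N\to\infty}\int V_{a_0(a-a_0)}\,d\rho_{N,q},
\label{tangent}
\end{equation}
where $\rho_{N,q}$ belongs to the reference process.

{\it The sharp bound.}
Suppose that the $\tau_j$ are not all equal, and scale them so that $m=1$. We
take $a=\sqrt S$ and the single input as reference:
\begin{equation}
a_0=1/b,\qquad b=\sqrt{1+\omega^2},\qquad S_0=a_0^2,\qquad
a_0(a-a_0)=\frac{S-S_0}{1+ab}.
\end{equation}
By Eq.~\eqref{defs}, the normalization means that
\begin{equation}
\int_0^\infty(S-S_0)\,\omega^{-3/2}\,d\omega=0 .
\label{balance}
\end{equation}
With $y=\omega^2$ we have
\begin{equation}
\frac{(1+y)^2}{y}\,(S-S_0)=\sum_jw_j\,\frac{(1-\tau_j^2)(1+y)}{1+y\tau_j^2},
\end{equation}
whose derivative $\sum_jw_j(1-\tau_j^2)^2/(1+y\tau_j^2)^2$ is positive. Hence
$S-S_0$ changes sign exactly once, from negative to positive, at some frequency
$\omega_0$. Put $b_0=b(\omega_0)$. Since $a$ decreases and $a(\omega_0)=1/b_0$,
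we have $ab\le b/b_0$ above $\omega_0$ and $ab\ge b/b_0$ below it.

Now let $f$ be a positive function such that
\begin{equation}
f(\omega)-\tfrac12f(\omega_0)\,(1+b/b_0)\quad
\text{has the sign of }\omega-\omega_0 .
\label{criterion}
\end{equation}
Then $f/(1+ab)-f(\omega_0)/2$ has the sign of $S-S_0$. Together with
Eq.~\eqref{balance}, this gives
\begin{equation}
I[f]\equiv\int_0^\infty f(\omega)\,\frac{S-S_0}{1+ab}\,\omega^{-3/2}\,d\omega>0 .
\end{equation}

The function $f=\omega^{3/2}$ satisfies condition \eqref{criterion}, because
$b/\omega$ decreases. The bounded continuous function $\Theta=V_{a_0(a-a_0)}$
behaves as $(2/\pi)I[\omega^{3/2}]\,t^2$ near zero, and is thus nonnegative
there. Equations \eqref{max}, \eqref{fatou} and \eqref{tangent} now yield
\begin{equation}
\alpha-\lambda\ge\int_0^\infty\Theta K\,dt=\frac{2\sqrt2}\pi\,I[F],\qquad
F(\omega)=\int_0^\infty\frac{p(u)\,du}{1-e^{-u/\omega}},\qquad
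p(u)=\frac{1-\cos u}{\sqrt{2\pi}\,u^{3/2}} .
\label{deficit}
\end{equation}
It remains to check condition \eqref{criterion} for $F$, at any $\omega_0$. We
show that
\begin{equation}
F\le2cb\quad\text{and}\quad F'>cb',\qquad c=\sqrt{13}/6 .
\label{Fbounds}
\end{equation}
These imply $F'>F(\omega_0)\,b'/2b_0$, and condition \eqref{criterion} follows
by integration from $\omega_0$.

We have $\int_0^\infty p\,du=1$ and $\int_0^\infty p\,du/u=2/3$. The inequality
$1/(1-e^{-t})\le1+1/t$ and the Cauchy-Schwarz inequality give
$F\le1+2\omega/3\le2cb$. For the derivative,
\begin{equation}
F'(\omega)=\int_0^\infty\frac{p(u)}u\,\psi(u/\omega)\,du,\qquad
\psi(t)=\Big(\frac{t/2}{\sinh(t/2)}\Big)^2\ge e^{-t^2/12}\ge1-\frac t{\sqrt{24}} .
\end{equation}
Here we used $\sinh x\le xe^{x^2/6}$ and $1-e^{-x}\le2x/(2+x)\le\sqrt{x/2}$.
Thus $F'\ge2/3-1/(\sqrt{24}\,\omega)$.

For $\omega\ge1$, set $x=1/\omega$. By convexity in $x^2$ we have
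$b'=(1+x^2)^{-1/2}\le1-0.29x^2$, so that
\begin{equation}
F'-cb'\ge0.065-0.205\,x+0.174\,x^2>0,
\end{equation}
the discriminant being negative. For $\omega\le1$ we write
\begin{equation}
\frac{F'(\omega)}{\sqrt\omega}=\frac1{\sqrt{2\pi}}\int_0^\infty
\frac{1-\cos\omega t}{\omega^2}\;t^{-1/2}\sum_{k\ge1}ke^{-kt}\,dt .
\end{equation}
The factor $t^{-1/2}\sum_kke^{-kt}$ is a positive mixture of exponentials
$e^{-yt}$. Each of them contributes $1/[y(y^2+\omega^2)]$, which decreases with
$\omega$. Hence
$F'(\omega)\ge F'(1)\sqrt\omega>c\sqrt{\omega/2}\ge c\,\omega/b=cb'$. This
proves Eq.~\eqref{Fbounds}. Therefore $\lambda<\alpha$, which is the sharp
bound \eqref{main}.

As a check on $K$, which is not needed for the proof, note that
$\int_0^\infty(1-e^{-t}-te^{-t})K\,dt=-\zeta(1/2)/2$. The factor in parentheses
is the derivative of $-V_S/2$ with respect to a single time constant at
$\tau=1$, and the right-hand side is the derivative of $\alpha\sqrt\tau$.

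{\it The spectral upper bound.}
Take instead the Brownian reference $a_0=1$. A random walk bridge of $j$ steps
stays below its end points with probability $1/j$, by cyclic symmetry
\cite{F71}. The conditions on the two outer parts of the path are independent
of the bridge. Summed over the position of the bridge, their probabilities give
$1$, since they form the law of the time of the maximum of a shorter walk.
Hence $\rho_{N,q}$ has mass $2^{-N}e^{-qt}/(t\sqrt{4\pi t})$ at each positive
grid point $t$. The function $V_{1-a}$ is bounded, and is $O(t)$ at zero.
Equations \eqref{max} and \eqref{tangent} give
\begin{equation}
\lambda\le\int_0^\infty\frac{V_{1-a}(t)}{t\sqrt{4\pi t}}\,dt=\Lambda .
\end{equation}

{\it Lower bounds.}
The Sudakov-Fernique inequality \cite{AW09} states that $\E M[a]\le\E
M[\tilde a]$ whenever $V_{a^2}\le V_{\tilde a^2}$. In addition, $M[\tilde a]$
is convex in $\tilde a$. Suppose that $\tilde a$ is an average of single-input
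filters $(1+\omega^2\tau^2)^{-1/2}$, with $\tau=0$ allowed, and that
$V_S\le V_{\tilde a^2}$. Each of these filters has $\E M\le q^{-1/2}$. By
Eq.~\eqref{max} and Fatou's lemma, $\lambda$ is then at least the corresponding
average of $\alpha\sqrt\tau$. We make two choices of $\tilde a$.

First, $S$ is a Stieltjes function of $\omega^2$, and so is its square root
\cite{SSV12}. Thus $\sqrt S=\int(1+\omega^2\tau^2)^{-1}\,\mathsf p(d\tau)$ for
a probability measure $\mathsf p$, and
$\Lambda=2\int\sqrt\tau\,d\mathsf p$. The filter
$\tilde a=\int(1+2\omega^2\tau^2)^{-1/2}\,d\mathsf p$ dominates $\sqrt S$.
Hence $\lambda\ge2^{1/4}\alpha\Lambda/2$, which completes the proof of
Eq.~\eqref{spectral}.

Second, take $\tilde a=(1+\tilde S)/2$ with
\begin{equation}
\tilde S=\sum_j\frac{w_j}{\sqrt{1+(\pi\omega\tau_j/2)^2}}
=\sum_jw_j\,\frac2\pi\int_0^{\pi/2}
\frac{d\phi}{1+\omega^2(\frac\pi2\tau_j\sin\phi)^2}.
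\end{equation}
This spectrum replaces each $\tau_j$ by a random time constant with the same
mean. For a single input $V(t)=2t-2\tau(1-e^{-t/\tau})$ is convex in $\tau$, so
$V_S\le V_{\tilde S}$. Also $\tilde S\le\tilde a^2$. We obtain
$\lambda\ge\frac12\alpha\sqrt{\pi/2}\;m$, which is Eq.~\eqref{lower}.

The constant in Eq.~\eqref{lower} cannot be raised above $1$. Indeed, take
$n=2$ and let $\tau_1\to0$. In the limit $S\ge w_1$, so Eq.~\eqref{defs} gives
$\Lambda/m\le2/(1+\sqrt{w_1})$, and this tends to $1$ as $w_1\to1$.

{\it Firing rate.}
In Eq.~\eqref{rate} the $\lambda_j$ are nonnegative, and $B$ is positive and
nonincreasing. Combining our results, the first-order increase of the mean
interspike interval obeys
\begin{equation}
0.915\;m\,B(\max_j\tau_j)\;\le\;T_1\;\le\;\alpha\,m\,B(\min_j\tau_j).
\end{equation}
When $r=0$, or when $r\to\infty$ as it does for a fixed positive refractory
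period, $B$ does not depend on $\tau$ at this order. The upper bound is then
the value for a single synapse with time constant $\epsilon^2m^2$. Any mixture
with the same $\mu$, $\sigma$ and $m$, and with at least two distinct time
constants, fires strictly faster than that synapse once $\epsilon$ is small
enough.

\section{Conclusions}

We have determined the largest Milne length that a finite mixture of
independent Ornstein-Uhlenbeck currents can produce, given the weighted mean
$m$ of the square roots of its time constants. It is $|\zeta(1/2)|\,m$, and
only a single time constant attains it. At first order in the fast-synapse
limit, and for a zero or fixed refractory period, the one-synapse formula with
time constant $\epsilon^2m^2$ is thus a sharp lower bound on the firing rate.

The Milne length does depend on the ratio of the time constants. For two inputs
of equal intensity and $\tau_1=1$, the normalization of Ref.~\cite{AM09}, it
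equals $1.46\dots$ when $\tau_2=1$ and is smaller than $1.10$ when
$\tau_2=1/4$. The harmonic mean rule can be wrong by an unbounded factor. It
predicts a vanishing shift when one time constant tends to zero, whereas
$\lambda>0.915\,m$. For applications, the value $0.93\Lambda$ is within $8\%$
of $\lambda$ for every mixture, by Eq.~\eqref{spectral}.

We have not found the best constant in the opposite direction. Our results
place the infimum of $\lambda/m$ between $0.915$ and $1$, and we conjecture
that it equals $1$.

\end{document}
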